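# The cost of enlarging neighborhoods of interior-point algorithms for linear programming: tight bounds for deterministic recentering

Claude

*Autonomous unpublished manuscript*

**Abstract**

A predictor–corrector algorithm that moves out into a large neighborhood of the central path has to pay for the way back. We determine this cost, up to absolute constants, for every vector $w=xs>0$ of complementarity products. The cost is the worst-case number of Newton systems that a deterministic algorithm needs to reach the small 2-norm neighborhood from a strictly feasible point with products $w$. The constraint matrix is accessed only through Newton systems, and other computation is not counted. The answer is the least value $\rho(w)$ of the proximity measure $\|\sqrt{w/\mu}-e\|_2$ over $\mu$, plus an explicit term for very small products. In this model, a family of neighborhoods admits correctors of bounded cost if and only if $\rho$ is bounded on it. A fixed ∞-norm neighborhood costs $\Theta(\sqrt n)$. Logarithmic barrier proximity $\tau\ge1$ costs $\Theta(\min\{n,\tau^{2/3}\})$, whereas the classical bound is $O(\tau)$.

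*Keywords:* Linear programming; Interior-point algorithms; Neighborhoods; Proximity measures; Oracle complexity

## 1. Introduction

We study the linear program
$$\min\{c^Tx:\ Ax=b,\ x\ge0\},\qquad x\in R^n,$$
together with a strictly feasible primal–dual pair $(x^0,s^0)$. Put $\mathcal L=\ker A$. The strictly feasible pairs are those with
$$x\in x^0+\mathcal L,\qquad s\in s^0+\mathcal L^\perp,\qquad (x,s)>0 .$$
Their distance from the central path is judged from the products $w=xs$, usually by one of the measures
$$\delta_p(w,\mu)=\Big\|\frac w\mu-e\Big\|_p,\qquad 
\delta_\Phi(w,\mu)=\frac12\Big\|\sqrt{\frac w\mu}-\sqrt{\frac\mu w}\Big\|_2,$$
$$\delta_{\log}(w,\mu)=\frac12\sum_{i=1}^n\Big(\frac{w_i}\mu-1-\log\frac{w_i}\mu\Big).$$
The customary value of $\mu$ is $\mu_{\rm gap}=e^Tw/n$.

The algorithm of Mizuno, Todd and Ye [7] alternates a predictor step with a corrector step that returns to a small $\delta_2$-neighborhood. Wider neighborhoods permit longer predictor steps, and many authors have proposed them; see, e.g., [5,10]. Zhao [15] enlarged the $\delta_2$- and $\delta_\infty$-neighborhoods by minimizing the measure over $\mu$. He closed by asking about algorithms whose neighborhood is the whole positive orthant. This raises two questions. How far can a neighborhood be enlarged while the corrector stays cheap? And what does the best corrector cost at an arbitrary point of the orthant?

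To compare correctors, we count the linear systems that they solve. A *Newton system* is specified by a symmetric positive definite matrix $D$ and a vector $r$. Its solution is the unique pair with
$$D\Delta x+\Delta s=r,\qquad \Delta x\in\mathcal L,\qquad \Delta s\in\mathcal L^\perp. \tag{1}$$
The usual equation $s\Delta x+x\Delta s=r'$ is the case $D=\operatorname{diag}(s/x)$.

An algorithm is given $x^0$, $s^0$ and $\dim\mathcal L$. It learns about $\mathcal L$ only by solving adaptively chosen systems (1), each with one right-hand side. All other computation is exact and free. There is no restriction on its scalings, targets, step lengths or intermediate points.

Let $T(w)$ be the least number of systems with which a deterministic algorithm can, on every instance with $x^0s^0=w$, output a strictly feasible pair satisfying
$$\delta_2(xs,\mu)\le\tfrac12\quad\text{for some }\mu>0. \tag{2}$$

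We show that $T(w)$ is governed by the least value of a fourth measure,
$$\rho(w)=\min_{\mu>0}\Big\|\sqrt{\frac w\mu}-e\Big\|_2=\Big(n-\frac{(e^T\sqrt w)^2}{e^Tw}\Big)^{1/2}.$$
Very small products contribute a second term. For a positive vector $v$ and an integer $l$, define
$$k_l(v)=\#\{i:\ v_i\le2^{-l}\},\qquad 
\Lambda_l(v)=\min_{j\ge l}\Big\{k_j(v)+\sum_{i=l}^{j-1}\sqrt{k_i(v)}\Big\},$$
and put
$$\mathcal D(w)=\rho(w)+\Lambda_1\big(\sqrt{w/\mu_{\rm gap}}\big).$$
Our main result, Theorem 3.1, is that
$$1+T(w)=\Theta\big(1+\mathcal D(w)\big)\qquad\text{for every } n\text{ and every } w\in R^n_{++}, \tag{3}$$
with absolute constants.

Formula (3) gives the corrector cost of every neighborhood defined by conditions on $xs$. It identifies the sets $\{\rho\le\tau\}$ as the largest neighborhoods of bounded cost, up to the value of $\tau$. For $\tau\ge1$ these sets allow $\lfloor\tau^2\rfloor$ products to be arbitrarily close to zero. In that regime our algorithm also solves a convex problem in $O(\mathcal D(w))$ variables, whose arithmetic is not included in the count. If $\min(w)\ge\beta\mu_{\rm gap}$ for a fixed $\beta>0$, ordinary Newton steps alone attain the optimal order, with constants depending on $\beta$.

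Two general upper bounds are classical. Damped Newton steps recenter in $O(1+\delta_{\log})$ iterations [11]. The target-following method of Jansen, Roos, Terlaky and Vial [6] needs $O(1+\sqrt n\log(\max(w)/\min(w)))$. Our algorithm uses their framework with the search direction of Darvay [2]. Its treatment of very small products is in the spirit of Goffin and Vial [4], who add $k$ cuts at an analytic center by solving a $k$-dimensional problem and then recenter in $O(k\log(k+1))$ steps.

The lower bounds of Todd and Ye [12], Mut and Terlaky [8] and Allamigeon et al. [1] concern the reduction of the duality gap. They apply to methods with prescribed directions or with trajectories confined to a neighborhood. Ours concerns recentering and holds separately for each $w$. It uses a resisting oracle in the sense of Nemirovski and Yudin [9]. Recent bounds of this kind for linear programs, such as [3], count matrix–vector products, whereas our oracle solves an entire linear system.

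Section 2 gives the algorithm, and Section 3 proves that it is optimal. Section 4 applies the result to the standard neighborhoods and to predictor–corrector methods.

Products, quotients and roots of vectors are taken componentwise. We write $e$ for the all-ones vector, $e_i$ for a unit vector, $\|\cdot\|$ for the 2-norm, and $v\vee\theta$ for the vector with entries $\max\{v_i,\theta\}$. For $t\in R^n_{++}$, the scaling $(x,s,\mathcal L)\mapsto(tx,s/t,t\mathcal L)$ preserves products and maps Newton systems to Newton systems. Multiplying $s^0$ by a positive scalar does not change $T$ or $\mathcal D$. We use both scalings freely.

## 2. Algorithms based on the least value of the square-root measure

Scale the starting point $(x,s)$ so that $\mu_{\rm gap}=1$. Let $v=\sqrt w$ denote its vector of roots, and abbreviate $k_l=k_l(v)$ and $\rho=\rho(w)$. With $\gamma=e^Tv/n\in(0,1]$, we have $\rho^2=n(1-\gamma^2)$ and $\|v-e\|^2=2n(1-\gamma)$. Hence
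$$\|v-e\|\le\sqrt2\,\rho,\qquad k_1\le 8\rho^2,\qquad \rho\le\mathcal D(w)\le\rho+8\rho^2 . \tag{4}$$

The algorithm uses two kinds of steps. Let $u=\sqrt{xs}$ at the current iterate. A *step toward a target* $a>0$ is the full Newton step defined by
$$s\Delta x+x\Delta s=2u(a-u).$$
The distance to the target is $\sigma(a)=\|u-a\|/\min(a)$. To *move the target from $a$ to $b$*, divide the segment $[a,b]$ into
$$\Big\lceil \frac{8\|a-b\|}{\min\{\min(a),\min(b)\}}\Big\rceil \tag{5}$$
equal parts and take one step toward each successive division point.

A *lifting step at level* $\nu$ is taken from the starting point. Let $K=\{i:v_i\le\nu\}$, suppose that $k=|K|\ge1$, and put $\eta=\nu/(4\sqrt k)$ and $\hat v=v\vee\eta$. Solve the $k$ systems $s\Delta x+x\Delta s=e_i$, $i\in K$, and let $E$ be the span of their primal parts. The step consists of the minimizer $\Delta x$ over $E$ of
$$\phi(\xi)=\sum_{i\in K}\big(s_i\xi_i-\hat v_i^2\log(x_i+\xi_i)\big)+\frac12\sum_{i\notin K}\frac{s_i}{x_i}\xi_i^2 ,$$
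together with $\Delta s=-\nabla\phi(\Delta x)$.

**Algorithm 2.1.** Choose $l\ge1$ minimizing $k_l+\sum_{j=1}^{l-1}\sqrt{k_j}$, and put $\nu=2^{-l}$.

*Step 1 (Lifting).* If $k_l=0$, go to Step 2. Otherwise take the lifting step at level $\nu$, and let $v^+$ be the new vector of roots. Let $a(\theta)$ equal $v\vee\theta$ on $K$ and $v^+$ elsewhere. Move the target through $a(\eta),a(2\eta),a(4\eta),\dots,a(\nu)$, shortening the last doubling if necessary. Then move it to $v\vee\nu$.

*Step 2 (Raising).* For $j=l-1,\dots,1$, move the target from $v\vee2^{-j-1}$ to $v\vee2^{-j}$.

*Step 3 (Centering).* Move the target from $v\vee\frac12$ to $e$, and take one more step toward $e$.

The first lemma is known [2,6]. We include its short proof.

**Lemma 2.1.** *If $\sigma(a)<1$, the step toward $a$ is strictly feasible and gives products $a^2-z^2$, where $\|z\|=\|u-a\|$. The new distance is at most $\sigma(a)^2$. If $\sigma(a)\le1/4$, moving the target from $a$ to $b$ ends with $\sigma(b)\le1/4$.*

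**Proof.** The vectors $p=u\Delta x/x$ and $q=u\Delta s/s$ are orthogonal and have sum $2(a-u)$. Thus $z=(p-q)/2$ has norm $\|a-u\|<\min(a)$. The new iterate is $x(a+z)/u$, $s(a-z)/u$, which is positive and has products $a^2-z^2$. Since
$$0\le a_i-\sqrt{a_i^2-z_i^2}\le z_i^2/a_i,$$
the new distance is at most $\sigma(a)^2$.

Consecutive targets $a',a''$ satisfy $\|a''-a'\|\le\min(a')/8$. If $\sigma(a')\le1/4$, then $\sigma(a'')\le3/7$ before the step, and $\sigma(a'')<1/4$ after it. □

**Lemma 2.2.** *The lifting step is well defined and strictly feasible. It gives $v_i^+=\hat v_i$ for $i\in K$, and*
$$\sum_{i\notin K}|v_i^+-v_i|\le\nu/16 .$$

**Proof.** The function $\phi$ is strictly convex and tends to infinity both at the boundary of its domain and at infinity. It therefore has a unique minimizer $\Delta x$ over $\mathcal L$, and $\Delta s=-\nabla\phi(\Delta x)$ lies in $\mathcal L^\perp$. Write $(x^+,s^+)=(x+\Delta x,s+\Delta s)$. Then
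$$x_i^+>0,\quad x_i^+s_i^+=\hat v_i^2\quad(i\in K),\qquad s_i\Delta x_i+x_i\Delta s_i=0\quad(i\notin K).$$
So $s\Delta x+x\Delta s$ is supported on $K$. This gives $\Delta x\in E$, and $\Delta x$ is also the minimizer over $E$.

For $i\in K$, the arithmetic–geometric mean inequality gives
$$\Delta x_i\Delta s_i=\hat v_i^2+v_i^2-x_i^+s_i-x_is_i^+\le(\hat v_i-v_i)^2\le\eta^2 .$$
For $i\notin K$, put $\epsilon_i=-\Delta x_i\Delta s_i=v_i^2(\Delta x_i/x_i)^2$. Since $\Delta x^T\Delta s=0$,
$$\sum_{i\notin K}\epsilon_i\le k\eta^2=\nu^2/16 .$$
As $v_i>\nu$ outside $K$, we get $|\Delta x_i/x_i|=|\Delta s_i/s_i|\le1/4$ there, which proves positivity. Finally $(v_i^+)^2=v_i^2-\epsilon_i$, so $0\le v_i-v_i^+\le\epsilon_i/\nu$. □

**Theorem 2.1.** *From any strictly feasible point, Algorithm 2.1 solves $O(1+\mathcal D(w))$ Newton systems. It returns a strictly feasible pair with $\delta_2(xs,\mu_{\rm gap})\le1/4$, whose duality gap is no larger than the initial one.*

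**Proof.** The first target coincides with the current vector of roots. By Lemma 2.1, the distance to the current target is at most $1/4$ after every step. We count the steps using (5).

The lifting step uses $k=k_l$ systems. By Lemma 2.2, $\min(a(\theta))\ge\theta/2$ for $\eta\le\theta\le\nu$. A doubling from $\theta$ has length at most $\theta\sqrt k$, so it takes $O(\sqrt k)$ steps. There are $O(\log 2k)$ doublings, and the move to $v\vee\nu$ takes at most one step. Step 1 thus uses $O(k_l)$ systems.

Stage $j$ of Step 2 changes at most $k_j$ entries, each by at most $2^{-j-1}$. It takes at most $\lceil8\sqrt{k_j}\rceil$ steps. By (4), Step 3 takes at most $\lceil16\sqrt2\rho\rceil+1$ steps. The total is
$$O\Big(1+\rho+k_l+\sum_{j=1}^{l-1}\sqrt{k_j}\Big)=O(1+\mathcal D(w)). \tag{6}$$

The last step gives products $e-z^2$ with $\|z\|\le1/4$. Their mean lies in $[15/16,1]$, and their distance from that mean times $e$ is at most $1/16$. This proves the remaining assertions. □

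The left side of (6) is a valid bound for any choice of $l$. If $\min(w)\ge\beta\mu_{\rm gap}$, we may take the first $l$ with $k_l=0$. No lifting is then needed, and by (4) the count is $O(1+\rho\log(2/\beta))$.

## 3. Lower bounds for deterministic algorithms

Algorithm 2.1 gains two things from a Newton system. It can move $\sqrt{xs}$ by a distance comparable to its smallest entry, or it can learn how one coordinate interacts with the others. We construct an adversary that concedes only a constant amount of each per system.

We first describe how to reveal part of the subspace $\mathcal L$. A *frame* in $R^n$ consists of subspaces $U,V$ and $n\times N$ matrices $Z,Y$ such that
$$U\perp V,\qquad Z^TV=0,\qquad Y^TU=0,\qquad Y^TZ=I,\qquad \dim U+\dim V+N=n .$$
For a subspace $M\subseteq R^N$, put $\mathcal L(M)=U+ZM$.

**Lemma 3.1.** *We have $\mathcal L(M)^\perp=V+YM^\perp$. Any Newton system for $\mathcal L(M)$ can be solved using the frame and one Newton system for $M$. If $x\in x^0+\mathcal L(M)$ and $s\in s^0+\mathcal L(M)^\perp$, then*
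$$Y^Tx\in Y^Tx^0+M,\qquad Z^Ts\in Z^Ts^0+M^\perp .$$

**Proof.** The spaces $U+ZM$ and $V+YM^\perp$ are orthogonal. Both sums are direct, as one sees by applying $Y^T$ and $Z^T$, so their dimensions add up to $n$. This proves the first assertion, and the last follows from it.

Given (1), subtract from each column of $Z$ its $D$-orthogonal projection onto $U$. This preserves the frame conditions and $\mathcal L(M)$, and it makes $Z^TDU=0$. Write $\Delta x=u+Zb$ and $\Delta s=u'+Ya$, with $u\in U$, $u'\in V$, $b\in M$ and $a\in M^\perp$. Multiplying (1) by $Z^T$ gives
$$(Z^TDZ)\,b+a=Z^Tr,$$
a Newton system for $M$. Taking inner products of (1) with vectors of $U$ determines $u$ independently of $M$. Finally, $\Delta s=r-D\Delta x$. □

The next lemma is the key step. Every system has a possible answer in which both directions have large entries of both signs, and these entries can be placed in any prescribed set of $10^4$ coordinates.

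**Lemma 3.2.** *Let $D$ be symmetric positive definite, let $r\ne0$, and let $K$ be a set of $10^4$ indices. There are nonzero vectors $a,b$ and distinct $i_+,i_-,j_+,j_-\in K$ such that $Db+a=r$, $a^Tb=0$ and*
$$a_{i_+},\,-a_{i_-}\ge\frac{\|a\|}{28},\qquad b_{j_+},\,-b_{j_-}\ge\frac{\|b\|}{28}.$$

**Proof.** The diagonal entries of $Q=D(\lambda I+D)^{-1}$ pass continuously from $1$ to $0$ as $\lambda$ goes from $0$ to $\infty$. Choose $\lambda$ so that $K$ splits into two halves, with $Q_{hh}\ge1/2$ on the first and $Q_{hh}\le1/2$ on the second. Dividing $D$, $r$ and $a$ by $\lambda$, we may assume that $\lambda=1$. Then $0\prec Q\prec I$ and $I-Q=(I+D)^{-1}$. Put $f=(I+D)^{-1}r\neq0$.

At most $1024$ entries of $f$ exceed $\|f\|/32$ in absolute value. Each row of $Q$ has norm at most one, so at most $1024$ of its entries exceed $1/32$ in absolute value. Each half of $K$ has $5000>4\cdot1024+3$ elements. We can therefore choose successively $i_+,i_-$ in the first half and $j_+,j_-$ in the second, all distinct, so that
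$$|f_h|\le\|f\|/32,\qquad |Q_{hh'}|\le1/32\quad(h\neq h')$$
for the four chosen indices. Set $\zeta=e_{i_+}-e_{i_-}-e_{j_+}+e_{j_-}$ and
$$a=f+tQ\zeta,\qquad b=f-t(I-Q)\zeta .$$
Then $Db+a=r$ for every $t$, and
$$a^Tb=\|f\|^2+t\,f^T(2Q-I)\zeta-t^2\,\zeta^TQ(I-Q)\zeta .$$
For $t\ge0$ this is at least $\|f\|^2-2t\|f\|-t^2$, and it tends to $-\infty$ with $t$. Hence it vanishes at some $t\ge\|f\|/5$.

For that $t$,
$$a_{i_+}\ge t\Big(\frac12-\frac3{32}\Big)-\frac{5t}{32}=\frac t4 .$$
The same estimate holds for $-a_{i_-}$, $b_{j_+}$ and $-b_{j_-}$. Since $\|\zeta\|=2$, both $\|a\|$ and $\|b\|$ are at most $\|f\|+2t\le7t$. □

**Lemma 3.3.** *Let $x^0=s^0=v\in R^N_{++}$ with $N\ge10^4$, and let $\nu$ be the $10^4$-th smallest entry of $v$. For any Newton system with $r\ne0$, there is a frame in $R^N$ with $\dim U=\dim V=2$, whose columns are indexed by a set $J$ of $N-4$ coordinates, such that:*

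(i) *the system has the same solution for all subspaces $\mathcal L(M)$;*

(ii) *$Y^Tx\ge x_J$ and $Z^Ts\ge s_J$ for all $x,s\ge0$;*

(iii) *the vector $v'=\sqrt{(Y^Tv)(Z^Tv)}$ satisfies $\|v'-v_J\|\le28\nu$.*

**Proof.** Apply Lemma 3.2 to the $10^4$ smallest coordinates of $v$. Let $J$ be the complement of $\{i_+,i_-,j_+,j_-\}$, and put
$$U=\operatorname{span}\{b,\ |a_{i_-}|e_{i_+}+a_{i_+}e_{i_-}\},\qquad 
V=\operatorname{span}\{a,\ |b_{j_-}|e_{j_+}+b_{j_+}e_{j_-}\}.$$
These spaces are orthogonal. Each has dimension two, because $b_{j_+}\neq0$ and $a_{i_+}\ne0$. For $h\in J$, define the columns
$$Z_h=e_h+\frac{\max\{a_h,0\}}{|a_{i_-}|}e_{i_-}+\frac{\max\{-a_h,0\}}{a_{i_+}}e_{i_+},$$
$$Y_h=e_h+\frac{\max\{b_h,0\}}{|b_{j_-}|}e_{j_-}+\frac{\max\{-b_h,0\}}{b_{j_+}}e_{j_+}.$$
We have $Z^Ta=0$ and $Y^Tb=0$. The remaining frame conditions follow because the four special indices are distinct.

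For every $M$ we have $b\in\mathcal L(M)$ and $a\in\mathcal L(M)^\perp$, which gives (i). Property (ii) follows from the signs of the coefficients. By (ii) and the arithmetic–geometric mean inequality,
$$0\le v'_h-v_h\le\frac{Z_h^Tv+Y_h^Tv}2-v_h\le14\nu\Big(\frac{|a_h|}{\|a\|}+\frac{|b_h|}{\|b\|}\Big).$$
Taking norms proves (iii). □

We now bound the cost of raising all products above a given level.

**Lemma 3.4.** *Let $v=\sqrt{x^0s^0}\in R^N_{++}$, let $l_0$ be an integer, and put $c_0=10^{-6}$. Suppose that a deterministic algorithm solves at most $T$ Newton systems and, for every subspace of dimension $\lfloor N/2\rfloor$, outputs a strictly feasible pair with $\min(\sqrt{xs})>2^{1-l_0}$. Then*
$$T+1>c_0\Lambda_{l_0}(v).$$

**Proof.** We answer the systems by repeated use of Lemmas 3.1 and 3.3. After $t$ answers there is a residual instance on a set $J_t$ of surviving coordinates. It has starting point $x^t=s^t=v^t$ and an undetermined subspace $M_t$ of dimension $\lfloor|J_t|/2\rfloor$. Every choice of $M_t$ gives an original subspace of dimension $\lfloor N/2\rfloor$ that agrees with all the answers.

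By Lemma 3.1, the next system reduces to one for $M_t$. If its right-hand side is zero, we answer it and leave the residual instance unchanged. Otherwise we apply Lemma 3.3, pass to the starting point $(Y^Tv^t,Z^Tv^t)$, and rescale. At most four coordinates are deleted. The others move by at most $28\nu_t$ in norm, where $\nu_t$ is the $10^4$-th smallest entry of $v^t$.

Write $k_l$ and $\Lambda_l$ for the values at the original $v$. From $\Lambda_l=\min\{k_l,\sqrt{k_l}+\Lambda_{l+1}\}$ and $\Lambda_{l+1}\le k_{l+1}\le k_l$, we obtain
$$\Lambda_l\le k_l,\qquad 0\le\Lambda_l-\Lambda_{l+1}\le\sqrt{k_l}. \tag{7}$$
Also $\Lambda_l=0$ for large $l$. We claim that
$$t+1\le c_0\Lambda_l\quad\Longrightarrow\quad v^t\text{ has at least }10^4\text{ entries that are at most }2^{1-l}. \tag{8}$$
In particular, the construction can be continued while the hypothesis of (8) holds.

We prove (8) by induction on $t$, for all $l$ at once. Its hypothesis implies $c_0k_l\ge1$. For $t'<t$, let $l(t')\ge l$ be the largest integer with $t'+1\le c_0\Lambda_{l(t')}$. By induction, $\nu_{t'}\le2^{1-l(t')}$. By (7), each value $l'\ge l$ is taken by $l(t')$ at most
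$$c_0\sqrt{k_{l'}}+1\le2\sqrt{c_0k_l}$$
times. Therefore
$$\|v^t-v_{J_t}\|\le28\cdot2\sqrt{c_0k_l}\sum_{l'\ge l}2^{1-l'}=224\sqrt{c_0k_l}\;2^{-l}.$$
Of the $k_l$ coordinates that started at or below $2^{-l}$, at most $224^2c_0k_l$ survive and have moved by more than $2^{-l}$. At most $4t\le4c_0k_l$ have been deleted. At least $0.9k_l\ge10^4$ remain, which proves (8).

Now suppose that $T+1\le c_0\Lambda_{l_0}$, and let the algorithm output $(x,s)$ after $t\le T$ systems. Apply to this pair the successive maps $Y^T$, $Z^T$ and the scalings. The result $(\hat x,\hat s)$ does not depend on $M_t$. By Lemma 3.3(ii), it satisfies $\hat x_h\hat s_h\ge x_hs_h$ on $J_t$.

The output must be feasible for every choice of $M_t$. Lemma 3.1 then gives $\hat x-v^t\in M_t$ and $\hat s-v^t\in M_t^\perp$ for all of these choices. Since $0<\dim M_t<|J_t|$, this forces $\hat x=\hat s=v^t$. By (8), some $\sqrt{x_hs_h}$ is at most $2^{1-l_0}$, a contradiction. □

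Recentering need not raise any product, because (2) allows the algorithm to decrease $\mu$. We close this route by making the objective constant on the feasible set. The same construction turns every kind of deviation from centrality into a need to raise products.

**Theorem 3.1.** *There are absolute constants $C_1,C_2>0$ such that, for all $n$ and all $w\in R^n_{++}$,*
$$C_1\big(1+\mathcal D(w)\big)\le1+T(w)\le C_2\big(1+\mathcal D(w)\big).$$

**Proof.** The upper bound is Theorem 2.1. For the lower bound, take $x^0=e$ and $s^0=w$. Given a partition $I\cup J$ of the coordinates and a vector $g\in R^I$ with $w_I^Tg=-1$, define a frame by
$$U=0,\qquad Z\xi=\big(\xi,\ (w_J^T\xi)g\big),\qquad Y\xi=(\xi,0),$$
$$V=\big\{\big(-(g^Ty)w_J,\ y\big):\ y\in R^I\big\}.$$
Here the $J$-block is written first.

Run a recentering algorithm on $\mathcal L(M)$, where $M\subseteq R^J$ has dimension $\lfloor|J|/2\rfloor$. By Lemma 3.1, this takes at most $T(w)$ Newton systems for $M$. Since $Z^Tw=0$, the dual affine space is $\mathcal L(M)^\perp$ itself. We may therefore rescale the output $s$ so that
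$$xs=e+\epsilon,\qquad\|\epsilon\|\le1/2 .$$
Put $\alpha=w_J^T(x_J-e)$ and $\lambda=-g^Ts_I$. Feasibility gives
$$x_J-e\in M,\qquad x_I=e+\alpha g,\qquad s_J-\lambda w_J\in M^\perp .$$
By orthogonality,
$$\lambda\alpha=(x_J-e)^Ts_J\le x_J^Ts_J . \tag{9}$$

If $\lambda\le\lambda_0$ for some $\lambda_0>0$, then
$$\Big(x_J,\ \frac{s_J+(\lambda_0-\lambda)w_J}{\lambda_0}\Big) \tag{10}$$
is strictly feasible for the instance with subspace $M$ and starting point $(e,w_J)$. All its products are at least $1/(2\lambda_0)$. We make two choices of $J$ and $g$.

*Case 1: the term $\Lambda_1$.* Scale $w$ so that $\mu_{\rm gap}=1$, and let $J=\{i:w_i\le1/4\}$. We may assume that $J$ is nonempty, since otherwise $\Lambda_1(\sqrt w)=0$. Put $W=e^Tw_I\ge3n/4$ and $g=-e/W$. Then $x_I^Ts_I=\lambda W-\lambda\alpha$, so (9) gives
$$\lambda W\le x^Ts\le3n/2 .$$
We can take $\lambda_0=2$, and the products in (10) are at least $1/4$. Lemma 3.4 with $l_0=3$, together with (4) and (7), yields
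$$T(w)+1>c_0\Lambda_3(\sqrt w)\ge c_0\big(\Lambda_1(\sqrt w)-6\rho(w)\big). \tag{11}$$

*Case 2: the term $\rho$.* Put $H=\rho(w)^2\le n$, and assume that $H\ge1000$. Let $J$ index the $k=\lfloor H/1000\rfloor$ smallest entries of $w$. Scale $w$ so that its mean over $I$ is one. Then $w_J\le e$ and $|I|\ge H/2$. For $i\in I$ put $d_i=(1-w_i)/(1+w_i)$, and let
$$H'=\sum_{i\in I}\frac{(1-w_i)^2}{1+w_i}\ge\sum_{i\in I}(1-\sqrt{w_i})^2\ge H-k\ge\frac H2 .$$
The second inequality holds because $H\le\|\sqrt w-e\|^2$ and each index in $J$ contributes at most one to this norm. With $\bar d$ the mean of $d$, set
$$g=\frac e{|I|}+\frac2{H'}(d-\bar de).$$
We have $e^Tg=1$ and $(e-w_I)^Tg=2$, so $w_I^Tg=-1$. From $\|d\|^2\le H'$ and $\|d\|_\infty\le1$, we obtain
$$\max\{\|g\|^2,\|g\|_\infty\}\le\frac1{|I|}+\frac4{H'}\le\frac{10}H .$$

Suppose that $\lambda>1/16$. Then $\alpha\le24k$ by (9), while $\alpha\ge-k$ because $w_J\le e$. Hence $|\alpha g_i|\le0.24$ for $i\in I$. Since $s_i=(1+\epsilon_i)/(1+\alpha g_i)$, we have $|s_i-1|\le2|\epsilon_i|+2|\alpha g_i|$. Therefore
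$$-\lambda=g^Ts_I\ge1-2\|\epsilon\|\|g\|-2|\alpha|\|g\|^2\ge1-0.1-0.48>0,$$
a contradiction.

So we can take $\lambda_0=1/16$, and the products in (10) are at least $8$. Since $\Lambda_0(\sqrt{w_J})\ge\sqrt k$, Lemma 3.4 with $l_0=0$ gives
$$T(w)+1>c_0\sqrt{\lfloor\rho(w)^2/1000\rfloor}. \tag{12}$$
This inequality is trivial when $H<1000$.

By (12), $1+\rho(w)=O(1+T(w))$. By (11), $\Lambda_1$ then obeys the same bound. □

## 4. Algorithms based on the largest neighborhoods

A neighborhood is now a set $\mathcal N\subseteq R^n_{++}$ of product vectors. Its *cost* is $1+\sup_{w\in\mathcal N}T(w)$. As in [15], we write $\delta^*(w)=\min_\mu\delta(w,\mu)$ for the least value of a measure.

**Theorem 4.1.** *A family of neighborhoods has bounded cost if and only if $\rho$ is uniformly bounded on it. For $n\ge2$, the following costs hold. The constants are absolute, except that in the first row they depend on $\tau$.*

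| Neighborhood | Range | Cost |
|---|---|---|
| $\delta_p^*\le\tau$ | $0<\tau<1$ fixed, $2\le p\le\infty$ | $\Theta(n^{1/2-1/p})$ |
| $\delta_\Phi^*\le\tau$ | $1\le\tau\le\sqrt n$ | $\Theta(\tau)$ |
| $\delta_{\log}^*\le\tau$ | $\tau\ge1$ | $\Theta(\min\{n,\tau^{2/3}\})$ |
| $\rho\le\tau$ | $\tau\ge1$ | $\Theta(\min\{n,\tau^2\})$ |
| $\min(w)\ge\beta\mu_{\rm gap}$ | $0<\beta\le1/4$ | $\Theta(\min\{n,\sqrt n\log(1/\beta)\})$ |
| $R^n_{++}$ | | $\Theta(n)$ |

**Proof.** The first assertion follows from (4) and Theorem 3.1. For the table we estimate $\mathcal D$.

*Upper bounds.* We always have $\rho\le\sqrt n$ and $\Lambda_1\le n$. Together with (4) and the definition of $\Lambda_1$, these give the last three rows.

In the first row, $\rho\le\delta_2^*\le\tau n^{1/2-1/p}$. Moreover $\min(w)/\mu_{\rm gap}\ge(1-\tau)/(1+\tau)$, so only boundedly many $k_l$ are nonzero. Each is at most $8\rho^2$.

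In the second row, $\rho\le2\tau$. At the minimizer $\mu_*$ we have $\sum_i w_i/\mu_*=\sum_i\mu_*/w_i\le n+2\tau^2$, and hence $\mu_{\rm gap}\le3\mu_*$. For $l\ge2$, an index counted by $k_l$ contributes at least $4^l/3-2\ge4^l/5$ to $4(\delta_\Phi^*)^2$. Thus $k_l\le20\tau^24^{-l}$, and $\Lambda_1\le\sum_{l\ge1}\sqrt{k_l}=O(\tau)$.

In the third row, the minimizer is $\mu_{\rm gap}$. The function $t-1-\log t$ is at least $(\sqrt t-1)^2$, and it is at least $l/2$ when $t\le4^{-l}$ and $l\ge1$. Hence $\rho^2\le2\tau$ and $k_l\le4\tau/l$. Taking $l=\lceil\tau^{1/3}\rceil$ gives
$$\Lambda_1\le\frac{4\tau}l+\sum_{j<l}2\sqrt{\frac\tau j}\le8\tau^{2/3}.$$

*Lower bounds.* Let the entries of $w$ be $1+\theta$ and $1-\theta$, split as evenly as possible, where $0<\theta<1$. The quantity $\rho^2/n$ is the variance of the entries of $\sqrt w$ divided by $\mu_{\rm gap}$, so $\rho\ge\theta\sqrt n/3$. The choices $\theta=\tau n^{-1/p}$ and $\theta=\tau/(2\sqrt n)$ give the first two rows.

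Next let $k<n$ entries equal $4^{-l}$, and let the others have the common value that makes $\mu_{\rm gap}=1$. Then
$$\Lambda_1=\min\{k,l\sqrt k\},\qquad \rho^2\le k,\qquad\delta^*_{\log}\le kl\log2 .$$
Taking $l=\lceil\sqrt k\rceil$ and the largest admissible $k$ gives the third, fourth and sixth rows. Taking $k=\lfloor n/2\rfloor$ and $l=\lfloor\log_4(1/\beta)\rfloor$ gives the fifth. □

Thus, among the $p$-norm neighborhoods with $p\ge2$, only $p=2$ admits a corrector of bounded cost. Since $\rho\le\delta_2^*$, the set $\{\rho\le\tau\}$ contains the enlarged 2-norm neighborhood of [15]. It also contains every vector with $\lfloor\tau^2\rfloor$ arbitrary entries in $(0,1]$ and all other entries equal to one. The usual guarantees survive this enlargement.

**Algorithm 4.1.** Given $\tau\ge1/2$ and any strictly feasible pair, repeat the following steps.

*Step 1 (Corrector).* Apply Algorithm 2.1.

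*Step 2 (Predictor).* Solve $s\Delta x+x\Delta s=-xs$. Let $\bar\theta\in(0,1]$ satisfy
$$4\bar\theta^2\|\Delta x\Delta s\|=(1-\bar\theta)\mu_{\rm gap}.$$
If $\bar\theta=1$, take the full step and stop. Otherwise take any step length $\theta\ge\bar\theta$ for which the new pair is strictly feasible and satisfies $\rho\le\tau$.

**Theorem 4.2.** *Algorithm 4.1 is well defined. For $0<\varepsilon\le1/2$, it reduces the duality gap by the factor $\varepsilon$ using*
$$O\big(\mathcal D(x^0s^0)+\tau^2\sqrt n\log(1/\varepsilon)\big)$$
*Newton systems. Either it stops at an optimal pair, or the gaps after successive correctors converge to zero quadratically.*

**Proof.** We use the predictor estimate of [7]. Let $\mu=\mu_{\rm gap}$ after a corrector. For $0\le\theta\le\bar\theta$,
$$\|(x+\theta\Delta x)(s+\theta\Delta s)-(1-\theta)\mu e\|\le\frac{(1-\theta)\mu}4+\theta^2\|\Delta x\Delta s\|\le\frac{(1-\theta)\mu}2 .$$
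By continuity, the full step is optimal if $\bar\theta=1$. Otherwise the step $\bar\theta$ is strictly feasible and has $\rho\le1/2$, so it is admissible.

The predictor multiplies the gap by $1-\theta\le1-\bar\theta$, and the corrector does not increase it. Since $\|\Delta x\Delta s\|\le n\mu/2$, we have $\bar\theta\ge1/(2\sqrt n)$. By (4) and Theorem 2.1, each corrector after the first uses $O(\tau^2)$ systems. This proves the count.

For a fixed linear program, the predictor direction at strictly feasible points with $\delta_2(xs,\mu_{\rm gap})\le1/4$ and bounded gap satisfies $\|\Delta x\|,\|\Delta s\|=O(\mu)$; see [14] and [13, Chapter 7]. Hence $1-\bar\theta\le4\|\Delta x\Delta s\|/\mu=O(\mu)$, which gives quadratic convergence. □

## 5. Conclusions and future work

We have determined the deterministic Newton-system complexity of recentering at every point of the positive orthant, up to absolute constants. The least value of $\|\sqrt{xs/\mu}-e\|_2$ decides whether a family of neighborhoods has correctors of bounded cost. On a fixed wide neighborhood it gives the order of the cost itself. Closer to the boundary, the small products add the term $\Lambda_1$.

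The lower bound applies to one return to the small neighborhood. It does not say that every corrector in a run must be expensive, and it does not restrict algorithms that never return. It also does not cover randomized algorithms, or algorithms that use the entries of $A$ directly. Whether randomization can lower the cost below $\mathcal D(w)$ is open.

On the algorithmic side, the bound $O(1+\mathcal D(w))$ stays finite as $\min(w)\to0$ because the lifting step moves the difficulty into a problem with $k_l$ variables. We have not bounded the arithmetic of that problem independently of $\min(w)$, and no strongly polynomial bound is claimed.
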